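# SHARP CONDITIONS FOR CONSISTENCY OF THE KERNEL ESTIMATOR OF THE HESSIAN IN LEAST ABSOLUTE DEVIATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic normality of regression quantiles requires the criterion to have a positive definite Hessian $D$ only at its minimum. We ask if this also makes the usual kernel estimator of $D$ consistent, assuming a symmetric unimodal kernel, atomless residuals and regressors with $p\ge4$ moments. We find all designs, and all bandwidths with $h_n\to0$ and $nh_n/\log n\to\infty$, for which the answer is always yes. With an intercept, the regressors must be bounded and $h_n^{-1}=O(n^{1/2})$. With an intercept, unbounded regressors and bandwidths such as $n^{-1/5}$ or $n^{-1/3}$, the estimator can converge to a wrong matrix. This limit lies between $D$ and $\kappa D$, where $\kappa=(p-1)/(p-2)$, and a Taylor remainder of order $2\kappa$ restores consistency. An example shows that both numbers are best possible.

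## 1. Introduction

Consider i.i.d. copies $(Y_i,X_i)$ of a pair $(Y,X)$ with values in $\mathbb R\times(\mathbb R^d\setminus\{0\})$. For $0<\alpha<1$ let $\psi(s)=\alpha-\mathbf 1\{s<0\}$ and $\varrho(s)=s\psi(s)$. The regression quantile $t_n$ minimizes $\sum_{i\le n}\varrho(Y_i-t^TX_i)$; for $\alpha=1/2$ it is the *least absolute deviations* (LAD) estimator. Its target is the minimizer $t_0$ of
$$Q(t)=\mathbf E[\varrho(Y-t^TX)-\varrho(Y)].$$
Suppose that
$$Q(t_0+u)=Q(t_0)+\tfrac12u^TDu+R(u),\qquad R(u)=o(|u|^2),\tag{1}$$
with $D$ positive definite, and that $\mathbf E|X|^2<\infty$. Then (Niemiro 1992)
$$n^{1/2}(t_n-t_0)\to_d N(0,D^{-1}VD^{-1}),\qquad V=\mathbf E\psi^2(Y-t_0^TX)XX^T.\tag{2}$$
Tests and confidence regions based on (2) need an estimate of $D$. The standard one is $\widehat D_n(t_n)$, where
$$\widehat D_n(t)=\frac1n\sum_{i=1}^nK_{h_n}(Y_i-t^TX_i)X_iX_i^T,\qquad K_h(s)=\frac1hK\Big(\frac sh\Big).\tag{3}$$

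The known consistency theorems assume much more than (1). Powell (1991), Angrist, Chernozhukov and Fernández-Val (2006) and Kato (2012) impose boundedness and continuity conditions on a conditional density of $Y$ given $X$. The closest result to ours is Theorem 1 of Niemiro (1995), which needs no density. It assumes $h_n^{-1}=O(n^{1/2})$ and a condition, labelled **II** there, that $\mathbf E\widehat D_n(t)$ converges uniformly near $t_0$. This condition forces $Q$ to have a continuous Hessian in a whole neighbourhood of $t_0$.

One might expect that **II** can be dropped, since numerical differentiation of the sample criterion needs a second derivative only at $t_0$ (Newey and McFadden 1994, Section 7). We know of no earlier necessary conditions for consistency of (3) under (1). Chetverikov, Sørensen and Honoré (2026) give a counterexample for a related LAD estimator, but there the Hessian does not exist. In all our examples both (1) and (2) hold.

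We determine what remains of Niemiro's theorem without **II**. We keep its other assumptions, listed in Section 2, and take the kernel symmetric.

Theorem 1 fixes the law of $X$ and bandwidths with $h_n\to0$, $nh_n/\log n\to\infty$. It shows that (3) is consistent for all admissible conditional laws of $Y$ if and only if $h_n^{-1}=O(n^{1/2})$ and the support of $X$ is bounded and contains no two proportional vectors of different lengths. Thus consistency can fail in a model with an intercept and one Gaussian regressor.

Section 3 measures the failure in models with an intercept and $\mathbf E|X|^p<\infty$, $p\ge4$. Put $\kappa=(p-1)/(p-2)$.

- If $R(u)=O(|u|^{2\kappa})$ and $h_n^{-1}=O(n^{1/2})$, the estimator is consistent (Theorem 2).
- If $h_n^{-\kappa}=O(n^{1/2})$ and $h_{n+1}/h_n\to1$, any non-random limit of the estimator lies between $D$ and $\kappa D$ (Theorem 3).
- Neither the exponent $2\kappa$ nor the factor $\kappa$ can be decreased, even in a correctly specified simple regression (Theorem 4).

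With four moments, therefore, a cubic remainder suffices and no lower power does, and a nominal 5% Wald test can have any asymptotic size between 5% and 19%.

## 2. Consistency

The standing assumptions are those of Niemiro (1995), with symmetry included in **K**.

**C1.** Expansion (1) holds.

**C2.** $D$ is positive definite.

**C3.** $Y-t^TX$ has no atoms for $t$ near $t_0$.

**C4.** $\mathbf E|X|^4<\infty$.

**K.** $K$ is an even probability density, continuous at $0$, non-increasing and left continuous on $(0,\infty)$.

By **C3**, $Q$ is differentiable near $t_0$. By convexity, **C1** is then equivalent to differentiability of $\nabla Q$ at $t_0$ (apply Theorem 25.7 of Rockafellar 1970 to rescalings of $Q$).

We always let $h_n\to0$. In proofs we take $t_0=0$, replacing $Y$ by $Y-t_0^TX$. The letter $C$ denotes constants which may change from line to line. Put
$$\widetilde D_h(t)=\mathbf EK_h(Y-t^TX)XX^T,\qquad H(v)=\int_{-v}^vK(s)\,ds.$$
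Let $\ell(y,v)=|v-y|$ if $y$ lies between $0$ and $v$, and $\ell(y,v)=0$ otherwise. We use the identity (Knight 1998)
$$\varrho(y-v)-\varrho(y)=-v\psi(y)+\ell(y,v),\qquad y\ne0.\tag{4}$$

The random part of the error is handled by known methods.

**LEMMA 1.** (i) *If $h_n^{-1}=O(n^{1/2})$, then $\widehat D_n(t_n)-\widetilde D_{h_n}(t_n)\to_p0$.*

(ii) *If $nh_n/\log n\to\infty$ and $A,\varepsilon>0$, then with probability tending to one, for all $t$,*
$$\operatorname{tr}\widehat D_n(t)\ge(1-\varepsilon)\,\mathbf E|X|^2\mathbf 1\{|X|\le A\}K_{h_n}(Y-t^TX)-\varepsilon .$$

*Proof.* For fixed functions $g$ and $N>0$, the functions $g(x)K((y-t^Tx)/(hN(x)))$, indexed by $(t,h)$, form a VC subgraph class. The proof of Lemma 2 in Niemiro (1995) applies unchanged. Write $P_nf$ for the sample mean and $Pf$ for the expectation.

(i) Suppose $\mathcal G_n\ni0$ are subclasses of a VC subgraph class with square integrable envelope and $\sup_{\mathcal G_n}P|f|\to0$. Then $\sup_{\mathcal G_n}|P_nf-Pf|=o_p(n^{-1/2})$ (Pollard 1989; see (15)–(16) in Niemiro 1995). So it is enough that $\mathbf E|X|^2K((Y-t^TX)/h)\to0$ as $h\downarrow0$, uniformly for $t$ in a small closed ball about $0$. These functions of $t$ are upper semicontinuous and decrease to zero by **C3**. Dini's theorem applies.

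(ii) For a uniformly bounded VC subgraph class of non-negative functions and $\varepsilon,h\in(0,1)$, Haussler (1992) gives
$$\mathbf P\Big(\sup_f\frac{|P_nf-Pf|}{h+P_nf+Pf}>\varepsilon\Big)\le C(\varepsilon h)^{-C}e^{-n\varepsilon^2h/C}.$$
Take $h=h_n$, $N=1$ and $g(x)=|x|^2\mathbf 1\{|x|\le A\}$. ■

The difficulty lies in the deterministic part. Formula (3) smooths in $y$, whereas (1) gives information only about smoothing in $t$. We connect the two by the Radon transform, a familiar tool for mixtures of ridge functions (see e.g. Ongie et al. 2020).

Let $\mathcal F$ denote the Fourier transform. For a Schwartz function $\Phi$ on $\mathbb R^d$ and $x\ne0$, let $\Phi^x$ be the density of the image of $\Phi(u)\,du$ under $u\mapsto u^Tx$. Thus $\mathcal F\Phi^x(s)=\mathcal F\Phi(sx)$.

**LEMMA 2.** *For all $t$ and $h>0$,*
$$\frac1h\mathbf E\,\Phi^X\Big(\frac{Y-t^TX}h\Big)XX^T=D\int\Phi+\frac1{h^2}\int R(t+hu)\nabla^2\Phi(u)\,du.\tag{5}$$
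*For fixed $L$, the last term is bounded on $\{h>0,\ |t|\le Lh\}$ and tends to zero there as $h\to0$.*

*Proof.* The second derivative of $\varrho$ is the unit mass at zero. Two integrations by parts therefore give
$$\int[\varrho(y-(t+hu)^Tx)-\varrho(y)]\nabla^2\Phi(u)\,du=h\,\Phi^x\Big(\frac{y-t^Tx}h\Big)xx^T.$$
Take expectations, using Fubini's theorem and the Lipschitz property of $\varrho$. The quadratic part of (1) contributes $h^2D\int\Phi$ to the left side, which proves (5). Since $Q$ is Lipschitz, $|R(u)|\le C|u|^2$ for all $u$. The last assertion follows from this bound, (1) and dominated convergence. ■

Let $\mathcal K$ be the set of even real functions $k$ on $\mathbb R$ such that $\mathcal Fk$ is smooth, compactly supported and constant near zero.

**LEMMA 3.** *Let $M_n$ be positive measures on $\mathbb R$ with $M_n[-s,s]\le Cs$ for all $s\ge1$. If $\int k\,dM_n\to m\int k$ for every $k\in\mathcal K$, then $\int K\,dM_n\to m$.*

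*Proof.* We may symmetrize $M_n$. Let $M$ be a vague limit point. By the growth bound, integrals of Schwartz functions converge along the same subsequence. Hence the even tempered distribution $M-m\,ds$ annihilates $\mathcal K$. Its Fourier transform is then supported at the origin, so it is a polynomial. The growth bound makes this polynomial constant, and a function $k\in\mathcal K$ with $\int k=1$ shows that the constant is zero.

Thus $M_n[-s,s]\to2ms$ for every $s\ge0$. Write $\{K\ge y\}=[-s(y),s(y)]$, so that $\int_0^{K(0)}2s(y)\,dy=1$. Then
$$\int K\,dM_n=\int_0^{K(0)}M_n[-s(y),s(y)]\,dy\to m,$$
since the integrand is at most $C(1+s(y))$. ■

Call $N:\mathbb R^d\to[0,\infty)$ a *gauge* if it is smooth and positive off the origin and $N(cx)=|c|N(x)$ for all real $c$. Convexity is not required.

**LEMMA 4.** *For every gauge $N$ and every $L$,*
$$\mathbf EK_{hN(X)}(Y-t^TX)XX^T\to D\qquad\text{as }h\to0,\ |t|\le Lh.$$

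*Proof.* Fix $e\in\mathbb R^d$ and a sequence of such pairs $(h,t)$. Define measures
$$M(B)=\mathbf E\,\frac{(e^TX)^2}{hN(X)}\,\mathbf 1\Big\{\frac{Y-t^TX}{hN(X)}\in B\Big\}.$$
Apply Lemma 2 with the standard Gaussian density $\Phi$ and with $sh$ in place of $h$, where $s\ge1$. Then $\Phi^x$ is the centred normal density with variance $|x|^2$. Since $N(x)/|x|$ is bounded away from $0$ and $\infty$, we get $M[-s,s]\le Cs$.

For $k\in\mathcal K$ define $\Phi$ by $\mathcal F\Phi(\xi)=\mathcal Fk(N(\xi))$. This is smooth at the origin too, because $\mathcal Fk$ is constant near zero. So $\Phi$ is a Schwartz function, $\int\Phi=\int k$ and $\Phi^x(s)=k(s/N(x))/N(x)$. Lemma 2 gives $\int k\,dM\to e^TDe\int k$. Now use Lemma 3. ■

**THEOREM 1.** *Assume **K**, $h_n\to0$ and $nh_n/\log n\to\infty$. Let $\mu$ be a law on $\mathbb R^d$ with $\mu\{0\}=0$, finite fourth moments and non-singular second moment matrix. Then $\widehat D_n(t_n)\to_pD$ for every law of $(Y,X)$ which satisfies **C1–C3** and has $X\sim\mu$ if and only if both of the following hold:*

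**A.** $h_n^{-1}=O(n^{1/2})$.

**B.** *The support of $\mu$ is bounded, and if it contains $x\ne0$ and $cx$, then $|c|=1$.*

*Proof. Sufficiency.* By **B**, the set $\operatorname{supp}\mu\cup(-\operatorname{supp}\mu)$ is compact, omits the origin, and is mapped injectively by $x\mapsto x/|x|$. On this set $1/|x|$ is therefore a continuous even function of $x/|x|$. Extend this function to the sphere and approximate it by smooth positive even functions. For each $\varepsilon\in(0,1)$ we obtain a gauge with $|N-1|\le\varepsilon$ on $\operatorname{supp}\mu$. By monotonicity of $K$, for $x\in\operatorname{supp}\mu$,
$$\frac{1-\varepsilon}{1+\varepsilon}K_{hN(x)/(1+\varepsilon)}\le K_h\le\frac{1+\varepsilon}{1-\varepsilon}K_{hN(x)/(1-\varepsilon)}.$$
Lemma 4 now shows that $\widetilde D_h(t)\to D$ as $h\to0$, $|t|\le Lh$. By **A** and (2), $t_n=O_p(h_n)$. Apply Lemma 1(i).

*Necessity: a family of laws.* Choose non-zero points $x_j\in\operatorname{supp}\mu$, not necessarily distinct, whose directions $\theta_j=x_j/|x_j|$ satisfy $\theta_j\theta_j^T\to\theta\theta^T$. Let $B_j$ be the ball with centre $x_j$ and radius $2^{-j}|x_j|$. Put $m_j=\int_{B_j}|x|\,d\mu>0$, and let $\mathbf E_j$ denote expectation when $X$ has law $m_j^{-1}|x|\mathbf 1_{B_j}(x)\mu(dx)$.

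Let $c_0=\min(\alpha,1-\alpha)/2$. Choose $w_j\downarrow0$ with $\sum w_j/m_j\le c_0/2$, and put $I_j=\{w:w_{j+1}<|w|\le w_j\}$. Finally, choose an even function $g$ with $0\le g\le2$ and $\int_0^wg\sim w$ as $w\to0$. Define
$$f_1(y|x)=\sum_j\frac{\mathbf 1_{B_j}(x)}{m_j|x|}\,(g\mathbf 1_{I_j})\Big(\frac y{|x|}\Big).$$
This is even in $y$, and its integral over $y>0$, say $\pi(x)$, is at most $c_0$. Let $f_0(y|x)$ equal $c_0$ on $[-1,1]$, $\alpha-c_0-\pi(x)$ on $[-2,-1)$, $1-\alpha-c_0-\pi(x)$ on $(1,2]$, and zero elsewhere.

Give $Y$ the conditional density $f_0+f_1$. Then **C3** holds and $\mathbf P(Y<0|X)=\alpha$. By (4), $Q(t)=\mathbf E\ell(Y,t^TX)$, so
$$Q(t)=\frac{c_0}2\mathbf E(t^TX)^2+o(|t|^2)+\sum_j\mathbf E_j\int_{w_{j+1}}^{w_j}\Big(\frac{|t^TX|}{|X|}-w\Big)_+g(w)\,dw.\tag{6}$$
Only indices with $w_{j+1}<|t|$ contribute. For them $|t^Tx|/|x|=|t^T\theta|+o(|t|)$ uniformly on $B_j$ as $t\to0$. Hence the sum equals $\frac12(t^T\theta)^2+o(|t|^2)$, and **C1–C2** hold with $t_0=0$ and
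$$D=c_0\mathbf EXX^T+\theta\theta^T.$$
Dominated convergence for $f_0$ and a change of variable for $f_1$ give, as $(h,t)\to0$,
$$\operatorname{tr}\widetilde D_h(t)-\operatorname{tr}D=\sum_jT_j(h,t)-1+o(1),\tag{7}$$
where
$$T_j(h,t)=\mathbf E_j\int_{I_j}K_{h/|X|}\Big(w-\frac{t^TX}{|X|}\Big)g(w)\,dw\ge0.$$
We shall make $\sum_jT_j(h_n,t_n)$ exceed $1$ by a fixed amount, with probability bounded away from zero along a subsequence. There are two cases.

*Case 1: **A** fails, or $\operatorname{supp}\mu$ is unbounded and $\liminf n^{1/2}h_n<\infty$.* We can choose the $x_j$ so that, for each $j$, infinitely many $n$ satisfy $n^{1/2}h_n\le|x_j|/j^2$. If **A** fails, we take all $x_j$ equal. Let $n_j$ be one of these $n$, to be specified, and put $\rho_j=n_j^{-1/2}$, $w_j=2\rho_j$. We require $\rho_{j+1}\le\rho_j/8$ and the summability condition above. Set
$$g(w)=1+\cos(jw/\rho_j)\quad\text{for }\rho_j/4<|w|\le2\rho_j,$$
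and $g=1$ elsewhere. This is admissible, since $|\int_0^w(g-1)|\le\sum_{j:\rho_j<4w}2\rho_j/j=o(w)$.

Consider the open sets
$$O_j=\{u:\ |u|<1,\ \theta_j^Tu>1/2,\ \cos(j\theta_j^Tu)>1/2\}.$$
Their volumes are bounded away from zero for large $j$. For $x\in B_j$ we have $h_{n_j}/|x|\le2\rho_j/j^2$. So if $t\in\rho_jO_j$, the kernel in $T_j$ puts mass $1-o(1)$ within distance $\rho_jj^{-3/2}$ of $\theta_j^Tt$. Consequently,
$$T_j(h_{n_j},t)\ge3/2-o(1)\qquad\text{uniformly for }t\in\rho_jO_j.\tag{8}$$

Next we choose the $n_j$ inductively so that
$$\liminf_j\mathbf P(t_{n_j}\in\rho_jO_j)>0.\tag{9}$$
Fix $j\ge2$ and $n_1,\dots,n_{j-1}$. For a trial value $n$ of $n_j$, consider the provisional law built from the first $j$ stages, with $w_{j+1}=0$. Under these laws, as $n\to\infty$, the computation leading to (6) shows that $nQ(n^{-1/2}u)$ tends to
$$\begin{aligned}q_j(u)=\frac{c_0}2\mathbf E(u^TX)^2&+\mathbf E_j\int_0^2\Big(\frac{|u^TX|}{|X|}-v\Big)_+\big(1+\mathbf 1\{v>\tfrac14\}\cos jv\big)\,dv\\&+\mathbf E_{j-1}\int_2^\infty\Big(\frac{|u^TX|}{|X|}-v\Big)_+dv.\end{aligned}$$
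The sum of the last two terms is convex and has a 3-Lipschitz gradient. Thus $\nabla q_j$ is a bi-Lipschitz bijection of $\mathbb R^d$ which fixes $0$, with constants independent of $j$.

For fixed $j$ the provisional conditional densities are bounded uniformly in $n$. Therefore
$$\operatorname{Var}\sum_{i\le n}\ell(Y_i,n^{-1/2}u^TX_i)\le\mathbf E(u^TX)^2\mathbf 1\{|Y|\le n^{-1/2}|u^TX|\}\to0.$$
The law of $\psi(Y)X$ does not depend on $n$ or $j$, so $n^{-1/2}\sum\psi(Y_i)X_i\to_dG\sim N(0,\alpha(1-\alpha)\mathbf EXX^T)$. By (4), the rescaled sample criterion converges in finite-dimensional distributions to $q_j(u)-u^TG$. For convex processes whose limit has a unique minimizer, this implies convergence in law of the minimizers (see Knight 1998). Hence $n^{1/2}t_n\to_d(\nabla q_j)^{-1}(G)$.

This limit has a density bounded below on the unit ball, uniformly in $j$. For large $j$ it therefore falls in $O_j$ with probability greater than some fixed $\delta>0$. Choose $n_j$ so large that $\mathbf P(t_{n_j}\in\rho_jO_j)>\delta$ under the provisional law. The final law differs from the provisional one in total variation by at most $C(w_{j+1}/m_j+\sum_{i>j}w_i/m_i)$. Taking the later $n_i$ large enough makes this at most $1/(jn_j)$. This proves (9).

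If **A** holds, then (7)–(9) and Lemma 1(i) contradict consistency. If **A** fails, all $B_j$ lie in a ball $\{|x|\le A\}$, and we may enlarge $A$ so that $c_0\mathbf E|X|^2\mathbf 1\{|X|>A\}<1/8$. Then (7)–(9) and Lemma 1(ii) show that $\operatorname{tr}\widehat D_{n_j}(t_{n_j})>\operatorname{tr}D+1/4$ with probability bounded away from zero.

*Case 2: **A** holds, **B** fails, and either $\operatorname{supp}\mu$ is bounded or $n^{1/2}h_n\to\infty$.* We can choose the $x_j$ so that $|x_j|\ge\gamma|x_{j-1}|$ for all even $j$ and some $\gamma>1$. Indeed, if the support contains $x\ne0$ and $cx$ with $|c|>1$, we alternate these two points. Otherwise it is unbounded or accumulates at the origin. Then we take support points with converging directions whose norms tend rapidly to $\infty$ or to $0$, and list them in pairs, the shorter first.

Fix $v>0$ with $H(\gamma v)>H(v)$, and then $\varepsilon\in(0,1)$ with
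$$\delta:=H((1-\varepsilon)\gamma v)-H((1+\varepsilon)v)>0.$$
Let $g=1$. For odd $j$ take any sufficiently small $w_j$. For even $j$ put $w_j=vh_{n_j}/|x_{j-1}|$, with $n_j$ so large that $w_j\le w_{j-1}/j$ and the summability condition holds. In the present case we can also ensure $w_j\ge cn_j^{-1/2}$ with a fixed $c>0$. For even $j$ and $|t|\le\varepsilon w_j$,
$$T_j(h_{n_j},t)\ge H((1-\varepsilon)\gamma v)-o(1),\qquad T_{j-1}(h_{n_j},t)\ge1-H((1+\varepsilon)v)-o(1).$$
The sum is at least $1+\delta-o(1)$. By (2), the event $|t_n|\le\varepsilon cn^{-1/2}$ has positive limiting probability. Again (7) and Lemma 1(i) contradict consistency. ■

Say that the model has an *intercept* if the first component of $X$ satisfies $|X^1|=1$. The sign is allowed in order to cover the discrimination model of Niemiro (1995, Section 3.2), where $Y=1$ and $X^T=J(1,Z^T)$ with $J=\pm1$.

**COROLLARY.** *In a model with an intercept and bounded $X$, assumptions **C1–C3**, **K**, $h_n\to0$ and $h_n^{-1}=O(n^{1/2})$ imply $\widehat D_n(t_n)\to_pD$.*

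The proof of sufficiency is also valid for $\alpha=1$. So for bounded features the corollary removes condition **D1** from Niemiro's Theorem 4 on the perceptron criterion, when the kernel is symmetric. Niemiro remarks that **A** is not necessary in his setting. Theorem 1 shows that it becomes necessary once **II** is dropped.

Condition **B** is needed only because (3) uses the same bandwidth for all observations. Consider
$$D_n^\circ=\frac1n\sum_{i=1}^nK_{h_n|X_i|}(Y_i-t_n^TX_i)X_iX_i^T.$$
For Gaussian $K$ this is the Hessian produced by the induced smoothing of Brown and Wang (2005), with a scalar smoothing matrix.

**PROPOSITION.** *Assume **C1–C3**, **K**, $h_n\to0$, $h_n^{-1}=O(n^{1/2})$, and $\mathbf E|X|^2<\infty$ in place of **C4**. Then $D_n^\circ\to_pD$.*

*Proof.* Lemmas 2–4 did not use **C4**. Apply Lemma 4 with $N(x)=|x|$. The proof of Lemma 1(i) applies to the functions $xx^T|x|^{-1}K((y-t^Tx)/(h|x|))$, whose envelope $K(0)|x|$ is square integrable. ■

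## 3. Regularity conditions and wrong limits

We return to the estimator (3) and allow unbounded regressors. Consider the assumption

**M.** The model has an intercept and $\mathbf E|X|^p<\infty$, where $p\ge4$.

Recall that $\kappa=(p-1)/(p-2)$, so $1<\kappa\le3/2$ and $(\kappa-1)(p-2)=1$. For every $\varepsilon>0$,
$$\frac1h\mathbf E|X|^2\mathbf 1\{|X|>\varepsilon h^{1-\kappa}\}\le\varepsilon^{2-p}\,\mathbf E|X|^p\mathbf 1\{|X|>\varepsilon h^{1-\kappa}\}\to0\qquad(h\to0).\tag{10}$$

### 3.1. *A condition on the remainder*

Condition **II** concerns a neighbourhood of $t_0$. It can be replaced by a condition on the expansion at the single point $t_0$.

**THEOREM 2.** *Assume **C1–C3**, **M**, **K**, $h_n\to0$ and $h_n^{-1}=O(n^{1/2})$. If $R(u)=O(|u|^{2\kappa})$, then $\widehat D_n(t_n)\to_pD$.*

*Proof.* The corollary above covers $d=1$, so let $d\ge2$. Let $k$ be even and real, with $\mathcal Fk$ smooth and supported in $[-r,r]$. Let $\chi$ be an even, smooth, compactly supported function on $\mathbb R^{d-1}$ which equals $1$ on the ball of radius $r$. For $A\ge1$ define $\Phi$ by
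$$\mathcal F\Phi(\xi_1,\xi')=\mathcal Fk(\xi_1)\,\chi(\xi'/A).$$
If $x=(\pm1,z)$, then $\mathcal F\Phi^x(s)=\mathcal Fk(s)\chi(sz/A)$. Hence $\Phi^x=k$ when $|x|\le A$, and $|\Phi^x|\le C$ always. Also $\Phi(u)=k(u_1)A^{d-1}(\mathcal F^{-1}\chi)(Au')$, so
$$\int(1+|u|)^3|\nabla^2\Phi(u)|\,du\le CA^2.$$
These constants do not depend on $A$.

Since $|R(u)|\le C|u|^2$ everywhere, the bound $|R(u)|\le C|u|^{2\kappa}$ also holds everywhere. So (5) gives, for $|t|\le Lh$,
$$\Big|\mathbf Ek_h(Y-t^TX)XX^T-D\int k\Big|\le CA^2h^{2\kappa-2}+\frac Ch\mathbf E|X|^2\mathbf 1\{|X|>A\}.\tag{11}$$
With $A=\varepsilon h^{1-\kappa}$, the right side is $C\varepsilon^2+o(1)$ by (10). Thus the left side tends to zero with $h$.

We apply Lemma 3 to $M(B)=h^{-1}\mathbf E(e^TX)^2\mathbf 1\{(Y-t^TX)/h\in B\}$. It remains to check that $M[-s,s]\le Cs$ for $s\ge1$. This is trivial if $sh>1$. If $sh\le1$, use (11) with $sh$ in place of $h$, with $A=(sh)^{1-\kappa}$, and with a function $k\ge\mathbf 1_{[-1,1]}$. Such a $k$ is obtained by squaring and rescaling an element of $\mathcal K$ which is non-zero at the origin.

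Hence $\widetilde D_h(t)\to D$ as $h\to0$, $|t|\le Lh$. Lemma 1(i) completes the proof. ■

### 3.2. *Possible limits*

From now on we assume $h_n^{-\kappa}=O(n^{1/2})$. For every $p\ge4$ this allows the order $n^{-1/5}$ recommended by Niemiro (1995) and the order $n^{-1/3}$ of Hall and Sheather (1988). Fix a unit vector $e$ and write $\phi(h)=e^T\widetilde D_h(t_0)e$.

**LEMMA 5.** *Assume **M** and $h_n^{-\kappa}=O(n^{1/2})$. For each $\gamma>1$,*
$$\gamma^{-2}\phi(h_n/\gamma)-o_p(1)\le e^T\widehat D_n(t_n)e\le\gamma^2\phi(\gamma h_n)+o_p(1).$$

*Proof.* By Lemma 1(i) we may replace $\widehat D_n$ by $\widetilde D_{h_n}$. There is $\delta>0$ such that
$$\gamma^{-1}K(\gamma v)\le K(v')\le\gamma K(v/\gamma)\qquad\text{whenever }|v-v'|\le\delta.$$
For $v$ near zero this follows from continuity at $0$, and for the other $v$ from monotonicity.

Let $A_n=\varepsilon_nh_n^{1-\kappa}$, where $\varepsilon_n\to0$ so slowly that, by (10), the event $|X|>A_n$ contributes $o(1)$ to all three quantities, uniformly in $t$. For $|x|\le A_n$ we have $|t_n^Tx|/h_n\le\varepsilon_nh_n^{-\kappa}|t_n|=o_p(1)$. Use the displayed inequality with $v=y/h_n$ and $v'=(y-t_n^Tx)/h_n$, and integrate. ■

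**THEOREM 3.** *Assume **C1–C3**, **M**, **K**, $h_n\to0$, $h_n^{-\kappa}=O(n^{1/2})$ and $h_{n+1}/h_n\to1$. If $\widehat D_n(t_n)\to_pD^*$ for a non-random matrix $D^*$, then, in the order of quadratic forms,*
$$D\le D^*\le\frac{p-1}{p-2}\,D.$$

*Proof.* The function $h\phi(h)$ is non-decreasing and $h_{n+1}/h_n\to1$. Hence the upper and lower limits of $\phi$ at zero can be computed along $ch_n$, for any $c>0$. Letting $\gamma\downarrow1$ in Lemma 5 gives $\phi(h)\to e^TD^*e$.

We need the following fact. If $\omega\ge0$ is integrable, $T\ne0$ a.s. and $\mathbf E\omega K_h(T)\to m$ as $h\to0$, then
$$\mathbf E\frac\omega{2|T|}\mathbf 1\{|T|>r\}=(m+o(1))\log\frac1r\qquad(r\to0).\tag{12}$$
Indeed, integrating $\mathbf E\omega K_h(T)$ over $h>r$ with respect to $dh/h$ gives (12) with $H(|T|/r)$ in place of the indicator. To bound the difference, note that $\mathbf E\omega K_h(T)$ is bounded in $h$, so $\mathbf E\omega\mathbf 1\{|T|\le s\}\le Cs$. Each shell $2^ir<|T|\le2^{i+1}r$ therefore has bounded mass under $\omega|T|^{-1}d\mathbf P$. The shells with $i<0$ contribute $O(1)$, because $H(v)\le2K(0)v$. Those with $0\le i\le\log_2(1/r)$ contribute at most $C\sum(1-H(2^i))=o(\log(1/r))$. The event $|T|>1$ contributes $O(1)$. This proves (12).

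Apply (12) first with $\omega=(e^TX)^2$ and $T=Y$, for which $m=e^TD^*e$. Then apply it with $\omega=(e^TX)^2/|X|$ and $T=Y/|X|$, for which $m=e^TDe$ by Lemma 4. The ratio $\omega/|T|$ is the same in both cases. So the single measure $d\Pi=(e^TX)^2(2|Y|)^{-1}d\mathbf P$ satisfies
$$\Pi(|Y|>r)=(e^TD^*e+o(1))\log\frac1r,\qquad\Pi\Big(\frac{|Y|}{|X|}>r\Big)=(e^TDe+o(1))\log\frac1r.$$
Since $|X|\ge1$, we get $e^TDe\le e^TD^*e$. In the other direction,
$$\Pi(|Y|>r)\le\Pi\Big(\frac{|Y|}{|X|}>r^\kappa\Big)+\Pi(|Y|>r,\ |X|>r^{1-\kappa}).$$
The last term tends to zero by (10). Hence $e^TD^*e\le\kappa\,e^TDe$. ■

If $X$ has all moments, the only possible limit in Theorem 3 is $D$. For a Gaussian regressor and these bandwidths, the failure in Theorem 1 is therefore a failure to converge. With polynomial tails, wrong limits do occur.

### 3.3. *An extremal regression model*

We need one elementary expansion. For $\sigma\ge0$ and $0<a<1$ put
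$$J_{\sigma,a}(v,u)=\int_{\mathbb R}|w|^\sigma\,\ell(w,u+v|w|^a)\,dw.$$

**LEMMA 6.** *If $2+\sigma\le3(1-a)$, then, uniformly in $(v,u)\in\mathbb R^2$,*
$$J_{\sigma,a}(v,u)=\frac{|u|^{2+\sigma}}{(1+\sigma)(2+\sigma)}+\frac{v\operatorname{sign}(u)|u|^{1+\sigma+a}}{1+\sigma+a}+\frac{v^2|u|^{\sigma+2a}}2+O\big(|v|^{(2+\sigma)/(1-a)}\big).$$

*Proof.* Let $\Delta(v,u)$ be $J_{\sigma,a}(v,u)$ minus the three explicit terms. Then
$$\Delta(0,u)=0,\qquad\Delta(-v,-u)=\Delta(v,u),\qquad\Delta(r^{1-a}v,ru)=r^{2+\sigma}\Delta(v,u)\quad(r>0).$$
So it is enough to bound $\Delta(\pm1,u)$ for $u\ge0$. For bounded $u$ this is clear.

For small $|v|$ we have $J_{\sigma,a}(v,1)=\int_0^{w(v)}w^\sigma(1+vw^a-w)\,dw$, where $w(v)$ is the positive root of $w=1+vw^a$. The root is smooth in $v$, with $w(0)=w'(0)=1$, and the derivative of the integral is $w(v)^{1+\sigma+a}/(1+\sigma+a)$. Taylor's formula gives $\Delta(v,1)=O(|v|^3)$. Hence for large $u$,
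$$\Delta(\pm1,u)=u^{2+\sigma}\Delta(\pm u^{a-1},1)=O(u^{2+\sigma-3(1-a)})=O(1).\qquad\blacksquare$$

**THEOREM 4.** *Let $p\ge4$, $2<q<2\kappa$ and $1<\lambda<\kappa$. There is a pair $(Y,Z)$ with a density on $\mathbb R^2$, with $Z$ symmetric and $\mathbf P(Y<0|Z)=\alpha$, such that for $X=(1,Z)^T$:*

(i) *conditions **C1–C3** and **M** hold, $t_0=0$, $D$ is diagonal and $R(u)=O(|u|^q)$;*

(ii) *for every kernel satisfying **K** and all $h_n\to0$ with $h_n^{-\kappa}=O(n^{1/2})$,*
$$\widehat D_n(t_n)\to_p\operatorname{diag}(D_{11},\lambda D_{22}).$$

*Proof.* First let $\alpha=1/2$. Since $1/(1-a)=\kappa$ at $a=1/(p-1)$, we can choose
$$0<b<a<\frac1{p-1}\le\frac13\qquad\text{with}\qquad\frac2{1-b}\ge q,\quad\frac1{1-a}>\lambda.$$
Put $\sigma=2(a-b)$ and define $\eta>0$ by $(1-a)^{-1}+\eta=\lambda(1+\eta)$. Let $\zeta$ be symmetric on $[-1,1]$ with $\mathbf P(|\zeta|\le r)=r^{\sigma/b}$. Let $\xi$ be uniform on $[-2c,-c]\cup[c,2c]$, where $c$ is determined by
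$$(1+\eta)\mathbf E\xi^2=\eta\,\mathbf E\zeta^2.\tag{13}$$

Write $\mathcal L$ for the law of a random variable. Put $\nu_0=\delta_0+\eta\mathcal L(\zeta)$ and, for $0<|w|\le1$,
$$\nu_w=\mathcal L(|w|^a\xi)+\eta|w|^\sigma\mathcal L(|w|^b\xi)+\eta\big[\mathcal L(\zeta)-|w|^\sigma\mathcal L(|w|^b\zeta)\big].\tag{14}$$
The bracket is the restriction of $\mathcal L(\zeta)$ to $\{|s|>|w|^b\}$. So $\nu_w$ is a positive, absolutely continuous, symmetric measure of mass $1+\eta$. Let $(W,S)$ have law $\beta|s|\,\nu_w(ds)\,dw$ on $\{|w|\le1\}$, where $\beta$ is the normalizing constant. Define
$$Z=1/S,\qquad Y=W/S.$$

This pair has a density, which gives **C3**. Its law is invariant under a change of sign of either coordinate. The measure $\nu_w$ is carried by $\{|s|\ge\min(c,1)|w|^a\}$, so
$$\mathbf E|Z|^p\le C\int_0^1w^{-a(p-1)}\,dw<\infty.$$

By (4) and the homogeneity of $\ell$,
$$Q(u)=\beta\int_{-1}^1\int\ell(w,u_2+u_1s)\,\nu_w(ds)\,dw.$$
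If $\nu_w$ is replaced by $\nu_0$ and $u$ is small, this integral becomes $\frac12u^TDu$ with
$$D=\beta\operatorname{diag}(\eta\mathbf E\zeta^2,\ 1+\eta).$$
For small $u$, the difference $R(u)=Q(u)-\frac12u^TDu$ is therefore given by
$$R(u)/\beta=\mathbf EJ_{0,a}(u_1\xi,u_2)-J_{0,a}(0,u_2)+\eta\,\mathbf E\big[J_{\sigma,b}(u_1\xi,u_2)-J_{\sigma,b}(u_1\zeta,u_2)\big].$$
Here the range of $w$ could be extended to $\mathbb R$, because the integrands vanish for $|w|>1$.

Lemma 6 applies to both pairs of indices, since $3a<1$ and $2a+b<1$. The terms free of $u_1$ cancel in pairs, and those linear in $u_1$ vanish by symmetry. Since $\sigma+2b=2a$, the quadratic terms add up to
$$\tfrac12u_1^2|u_2|^{2a}\big[(1+\eta)\mathbf E\xi^2-\eta\mathbf E\zeta^2\big],$$
which is zero by (13). What remains is $O(|u_1|^{2/(1-b)})=O(|u|^q)$. This proves (i).

The lower diagonal entry of $\widetilde D_h(0)$ is
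$$\mathbf EZ^2K_h(Y)=\beta\int_{-1}^1\int\frac1{h|s|}K\Big(\frac w{hs}\Big)\,\nu_w(ds)\,dw.$$
We treat the three parts of (14) in turn, omitting the factor $\beta$.

- In the first part substitute $v=\operatorname{sign}(w)|w|^{1-a}/(h|\xi|)$. The result is $(1-a)^{-1}\mathbf EH(1/(h|\xi|))$, which tends to $(1-a)^{-1}$.
- In the second part use the same substitution with $b$ in place of $a$. The integrand has the extra factor $|w|^\sigma=|h\xi v|^{\sigma/(1-b)}\le1$, so the limit is zero.
- The third part equals $\eta\,\mathbf EH(|\zeta|^{1/b-1}/h)$, which tends to $\eta$.

Thus the entry tends to $\beta((1-a)^{-1}+\eta)=\lambda D_{22}$. For the upper diagonal entry the integrand has an additional factor $s^2$. The first two parts then tend to zero and the third to $\eta\mathbf E\zeta^2$, so the limit is $D_{11}$. The off-diagonal entry vanishes by symmetry. Lemma 5 now gives (ii).

For general $\alpha$, with probability $|2\alpha-1|$ and independently of everything else, replace $Y$ by $\operatorname{sign}(1-2\alpha)|X|U$, where $U$ is uniform on $[1,2]$. Then $\mathbf P(Y<0|Z)=\alpha$. The new values contribute nothing to $\mathbf E\ell(Y,u^TX)$ for $|u|<1$, and at most $\mathbf E|X|^2K(1/h)/h\to0$ to $\widetilde D_h(0)$. So $Q$ near zero and the limit of $\widetilde D_h(0)$ are both multiplied by $1-|2\alpha-1|$. ■

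**COROLLARY.** *In the setting of Theorem 4(ii), form the Wald statistic for the true hypothesis of zero slope from $\widehat D_n(t_n)$ and any consistent estimate of $V$. It converges in law to $\lambda^2\chi^2(1)$.*

This follows from (2), because $D$, $V$ and the limit of $\widehat D_n(t_n)$ are all diagonal. For $p=4$ the factor $\lambda$ ranges over $(1,3/2)$. The nominal 5% test has asymptotic size $\mathbf P(|N(0,1)|>1.96/\lambda)$, which approaches $0.191$ as $\lambda\to3/2$. By the Proposition, the same test based on $D_n^\circ$ has the correct asymptotic size.
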